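# The Number of Rank-One Updates in Karmarkar's Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Karmarkar's algorithm reduces the objective function by a factor $2^{-q}$ using $O(n^{3/2}(q+\log n))$ rank-one updates. This count is the source of the exponent 3.5 in its running time. We show that it is attained. For all large $n$ and $6\log_2 n\le q\le\sqrt n$, we construct a linear program with $n$ variables on which the algorithm makes $\Omega(n^{3/2}q)$ updates. The step lengths may be chosen freely, and may be arbitrarily short, provided no scaled coordinate changes by more than 30% in one step. If exact directions are used instead, and the step lengths are also bounded below, the same bound applies to every way of keeping a factor-two approximation of the normal matrix by rank-one changes, even with advance knowledge of the run.

## 0. Comments on the Result

### 0.1 The Question

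Karmarkar [1] keeps an outdated copy of the scaling matrix and corrects an entry only when it has become inaccurate. Each correction is a rank-one update. He bounds their number by multiplying two estimates: $O(n(q+\log n))$ steps, and $O(\sqrt n)$ updates per step on average. Can both be sharp on the same run?

There is reason to doubt it. The first estimate is sharp only if the potential function falls slowly. The second is sharp only if a fixed fraction of all coordinates keep moving. Moreover, the continuous trajectory from the center is the central path [2], and Gonzaga [3] and Vaidya [4] follow that path with only $O(nL)$ updates. One might suspect that a better analysis would give Karmarkar's own algorithm their $O(n^3L)$ operation count. We show that it cannot.

### 0.2 Earlier Work

The lower bounds we know concern steps. Anstreicher [5] and McDiarmid [6] determined the worst single step. Anstreicher [7] gave long runs with bounded potential reduction per step. The closest result is Powell's example [8], which needs $\Omega(n)$ steps. Inverse maintenance has since been developed much further [9, 10], but we know of no earlier lower bound matching Karmarkar's count of updates.

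We borrow several ideas. Slow motion along a polygon comes from [8], and the use of reciprocal coordinates from [2]. Describing a polygon by few inequalities in extra variables is in the spirit of [11]. Repeated constraints serve as weights in [12]. Lemma 4.2 is a damped Newton estimate of the kind in [13].

### 0.3 The Factor "L"

Our program consists of $n$ inequalities in a bounded number of unknowns. Its coefficients and starting point have $O(q)$ bits each. If $L$ is measured by subdeterminants as in [1, §1.5], in this inequality form, then $L=O(q)$. At $\Theta(n^2)$ operations per update, the algorithm therefore performs $\Omega(n^{3.5}L)$ arithmetic operations.

We make no such claim when $L$ means the total input length. Arithmetic is exact throughout, and our constants are far too large to bear on practice.

## 1. Informal Outline

### 1.1 Updates Push Toward the Boundary

Using an old value $d_i$ in place of $x_i$ amounts to replacing $1/x_i$ by its tangent line at $d_i$. By convexity, each update makes this quantity jump upward. The jumps act as a force pressing the iterate against nearby constraints. An iterate moving along a finely divided convex wall causes updates at every facet that it passes, and these keep it close to the wall.

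### 1.2 Reusing Constraints

We need about $nq$ facets and have only $n$ constraints. Each facet will be a positive combination of three constraints, and each constraint will serve many facets. Neighboring facets use different blocks of constraints, so a block has time to return to its center between uses.

### 1.3 Motion That Costs No Potential

We attach $m\approx n/4$ further coordinates, which behave like

$$R_i(h)=1+h^2-2h\cos\vartheta_i,\qquad \vartheta_i=\frac{(2i-1)\pi}{2m}.$$

As the iterate advances, $h$ swings between $-\frac12$ and $\frac12$, once in about $\sqrt n$ facets. Each swing forces $\Omega(n)$ updates. Yet these coordinates hardly affect the potential, because

$$\prod_{i=1}^m R_i(h)=1+h^{2m}.\tag{1}$$

## 2. The Algorithm and the Program

### 2.1 Lazy and Exact Runs

Let $A$ have full row rank, let $W=\ker A$, and let $c(x)$ be the objective. A *state* is a pair of positive vectors $(x,d)$ with $x\in W$. Initially $d=x$. Put

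$$\langle z,z'\rangle=\sum z_iz_i'/d_i^2,$$

with norm $\|\cdot\|$. A subscript restricts the sum to a set of coordinates.

A step minimizes $c(\Delta)$ subject to $\Delta\in W$, $\sum\Delta_i/x_i=0$ and a positive bound on $\|\Delta\|$. It then sets $x^+=x+\Delta$. The bounds may be chosen in any way such that

$$|\Delta_i|\le 0.3\,x_i\quad\text{for all } i.$$

To *reset* $i$ is to replace $d_i$ by $x_i^+$.

- In a **lazy run**, $i$ is reset exactly when $(x_i^+/d_i)^2\notin[\frac12,2]$.
- In an **exact run**, every index is reset at every step. Here we also require $\|\Delta\|\ge\alpha_0$, for a fixed $\alpha_0\in(0,\frac14]$.

These are the algorithms of [1, §5] and [1, §2], with the iterates and the working diagonal divided by the product of the scalars $\sigma^{(k)}$ of [1, §5.3]. Karmarkar's choice $\alpha=\frac14$ is allowed in both.

The rules commute with positive diagonal scaling, so any positive $x^0\in W$ can serve as the center of the simplex. The objective value on that simplex, relative to its initial value, is then

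$$\operatorname{gap}(x)=\frac{c(x)/c(x^0)}{\frac1n\sum x_i/x_i^0}.$$

By the optimality conditions, there are numbers $\lambda$ and $\eta>0$ such that

$$\sum_i\phi_iz_i=-\eta\,c(z)\quad(z\in W),\qquad\text{where }\ \phi_i=\frac{\Delta_i}{d_i^2}-\frac{\lambda}{x_i}.\tag{2}$$

### 2.2 Parameters

Let the integer $\Gamma$ be large in terms of $\alpha_0$, and let $n$ be large in terms of $\Gamma$. Put

$$M=\Gamma^2,\quad N=\frac n\Gamma,\quad m=\Big\lfloor \frac n4\Big\rfloor,\quad P=4M\Big\lceil\frac{\sqrt n}4\Big\rceil,\quad J=\Big\lfloor\frac{Nq}{10P}\Big\rfloor .$$

The constants in $O,\lesssim,\gtrsim,\asymp$ are absolute from here on. Those in $O_\Gamma$ may depend on $\Gamma$. The symbol $o$ refers to $n\to\infty$ with $\Gamma$ fixed. Note that $m/P^2\asymp M^{-2}$.

### 2.3 Description of the Program

We describe $W$ by listing its $n$ coordinates as linear forms. There are three *hub* parameters $a,b,c$, and the objective is $c$. There are $2M+1$ *blocks*, each with two parameters $u,v$ of its own. Put

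$$f_s=N^2\big(e^{-s/N}a+e^{s/N}c-2b\big).$$

Each block has a type $\epsilon\in\{0,1\}$ and *knots* $s_j=\frac12+(j+\frac\epsilon2)P$ for $|j|\le J+3$. Its *knot coordinates* are

$$f_{s_j}-u\quad(j\text{ even}),\qquad f_{s_j}-v\quad(j\text{ odd}).$$

It also has *inner coordinates*, as follows.

**Wall blocks.** There is one for each type and each residue $r$ modulo $M$. For each $p\in(P/4,3P/4)$ with $p\equiv r+\frac12\pmod M$, it has the coordinate

$$\gamma'u+\gamma''v-2N^2(1-\gamma'-\gamma'')b,\qquad \gamma'=\frac{\sinh((P-p)/N)}{\sinh(P/N)},\quad\gamma''=\frac{\sinh(p/N)}{\sinh(P/N)}.$$

**The load block.** It has type 0 and the $m$ coordinates

$$\gamma_i'u+\gamma_i''v+\tfrac34P^2b,\qquad \gamma_i'=\tfrac12-\cos\vartheta_i,\quad\gamma_i''=\tfrac12+\cos\vartheta_i .$$

Finally, one coordinate equals $c$ and the remaining $n_a$ equal $a$. There are at most $N$ knot coordinates and $P$ inner wall coordinates, so $n_a\ge n/2$. The minimum of the objective is zero. It is attained by taking $a=1$ and all other parameters zero.

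Call the integers $k$ with $|k|\le(J+2)P$ *marks*. Each mark lies in the middle half of an interval between consecutive knots $s'$ (even) and $s''$ (odd) of exactly one type. The number $p=|k-s'|$ selects a wall block and an inner coordinate. Adding that coordinate to $\gamma'(f_{s'}-u)+\gamma''(f_{s''}-v)$ gives $f_k$. Thus each mark has a *triple* $T_k$ of coordinates with

$$f_k=\sum_{i\in T_k}\omega_{ki}x_i,\qquad \tfrac15\le\omega_{ki}\le1.\tag{3}$$

Marks of the same block are at least $M$ apart.

To obtain rational data, truncate $e^{\pm s_j/N}$, $\gamma'$, $\gamma''$ and $\cos\vartheta_i$ to $\lceil10\log_2n\rceil$ significant bits, and define $f_k$ by (3). The coefficients of $a$ and $c$ in any $f_s$ change by a relative $O(n^{-10})$, and that of $b$ does not change. The error terms below include this effect.

With the hub fixed, the *center* $\hat x$ of a block $B$ maximizes $\sum_B\ln x_i$ over $u,v$. It exists, because the feasible $(u,v)$ form a bounded polygon. Put

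$$E_B=\sum_B\ln(\hat x_i/x_i).$$

We start at $b=1$ and $a=c=1+10^{-4}/(2N^2)$, with each pair $(u,v)$ rounded to within $n^{-2}$ of its center.

## 3. Structure of the Proof

The statements are arranged from the top down. Section 4 proves them in the opposite order.

### 3.1 The Main Statement

A *maintenance sequence* for a run consists of matrices $H_t$ such that, for some scalars $\kappa_t>0$,

$$\tfrac12H_t\preceq\kappa_t\,A\operatorname{diag}(x^t)^2A^T\preceq2H_t .$$

Its *cost* is $\sum_t\operatorname{rank}(H_{t+1}-H_t)$. In a lazy run the matrices $A\operatorname{diag}(d^t)^2A^T$ form such a sequence, whose cost is at most the number of resets.

**Theorem 1.** *Fix $\alpha_0$. There is $\kappa>0$ such that the following holds for all large $n$ and $6\log_2n\le q\le\sqrt n$. On the program of Section 2.3, in any lazy or exact run, every maintenance sequence costs at least $\kappa n^{3/2}q$ before $\operatorname{gap}(x)\le2^{-q}$.*

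Combined with [1, §5], this shows that the worst-case number of updates for Karmarkar's step rule is $\Theta(n^{3/2}q)$ in this range of $q$.

### 3.2 Good States

Define the *position* and *height* of a state by

$$\xi=\tfrac N2\ln(a/c),\qquad y=2N^2\big(\sqrt{ac}/b-1\big).$$

A mark is *near* if $|k-\xi|\le M/10$. A block has at most one near mark. The coordinates in the triples of near marks are *active*, and $T$ denotes their set.

Put $\ell_i=2/d_i-x_i/d_i^2$. At every state, $0.8\le x_i\ell_i\le1$. Define

$$\Psi=\sum_k\psi_k,\qquad \psi_k=b\min_{i\in T_k}\frac{\ell_i}{\omega_{ki}},\qquad\text{so that}\quad \frac{0.8\,b}{f_k}\le\psi_k\le\frac{3b}{f_k}.\tag{4}$$

A state with $b>0$ and $|\xi|\le JP$ is *good* if:

- **(G1)** $\Psi\ge1000$.
- **(G2)** Every coordinate of a wall block is at least $b/M^2$.
- **(G3)** $E_B\le2$ for the load block and for each wall block without a near mark.

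**Theorem 2.** *In a lazy or exact run, all states are good until $|\xi|$ first exceeds $JP$.*

### 3.3 One Step

Multiplying $x$ and $d$ by a common scalar changes none of these notions. We take $b=1$ when examining one state. Introduce the hub vectors

$$X=(a,0,-c)/N,\qquad Y=(0,-1/(2N^2),0).$$

Then $f_s(Y)=1$ for all $s$. For $\chi=\chi_1X+\chi_2Y$, put $|\chi|=|\chi_1|+|\chi_2|$. Call numbers $(z_i)_{i\in T}$ *compatible* with $\chi$ if

$$\sum_{i\in T_k}\omega_{ki}z_i=f_k(\chi)\quad\text{for every near }k.$$

Their *size* is $Z=|\chi|+\max|z_i|/M$.

The *largest member* of $T_k$ is the one maximizing $\omega_{ki}x_i$. It satisfies $x_i\asymp f_k$. The *standard choice* on $T_k$ makes $z$ zero on the other two members.

**Theorem 3.** *At a good state, write the hub part of $\Delta$ as $\theta(a,b,c)+\zeta$, where $\zeta=\zeta_1X+\zeta_2Y$.*

*(a) We have $0<\lambda\le0.6$, $\|\Delta\|\lesssim\Gamma\lambda$, $|\zeta|\lesssim\min(1,\Gamma\lambda)$ and $|\theta|\lesssim M\lambda/n$. Consequently $\xi^+-\xi=(1+o(1))\zeta_1$ and $b^+=1+o(\lambda)$.*

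*(b) For compatible numbers of size $Z$, with $G=(n+n_a)/N\asymp\Gamma$,*

$$\sum_{i\in T}\phi_iz_i=G\lambda\chi_1+O(\lambda Z).$$

*(c) If $\Psi\le4000$, then $\zeta_1\gtrsim\Gamma\lambda$.*

### 3.4 The Inactive Coordinates

**Theorem 4.** *At a good state, compatible numbers of size $Z$ extend to a vector $z\in W$ with hub part $\chi$ such that $\|z\|_{B\setminus T}\lesssim Z/M$ for every block $B$, and*

$$\|z\|_{T^c}\lesssim Z/\Gamma,\qquad \sum_{i\notin T}\frac{z_i}{x_i}=\frac{n_a}N\chi_1+O(Z).$$

## 4. Analysis

### 4.1 Local Geometry

Let $b=1$, let $|\xi|\le(J+1)P$, and write $w=s-\xi$. Before truncation,

$$f_s=y+(2N^2+y)\big(\cosh\tfrac wN-1\big),\qquad f_s(X)=-\big(2N+\tfrac yN\big)\sinh\tfrac wN .$$

The closest mark has $f_k>0$ by (3), so $y\ge-0.3$. Hence, for $|w|\ge1$,

$$f_s\ge w^2/2,\qquad |f_s(X)|\lesssim f_s\,\big(1/|w|+1/N\big).\tag{5}$$

So the marks with $|w|\ge1$ contribute less than 20 to $\Psi$. Under (G1), some mark therefore satisfies

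$$|k-\xi|<1,\qquad f_k\le 3/490.\tag{6}$$

In particular $|y|\le1$. Whenever $|y|\le1$ and $|w|\le3P$,

$$f_s=y+w^2+O_\Gamma\Big(\frac{1+w^2}n\Big),\qquad f_s(X)=-2w+O_\Gamma\Big(\frac{1+|w|}n\Big).\tag{7}$$

Put $k_1=\lfloor\xi\rfloor$ and $k_2=k_1+1$. By (7), $f_{k_1},f_{k_2}\le3$, and the map $\chi\mapsto(f_{k_1}(\chi),f_{k_2}(\chi))$ has a bounded inverse.

Now assume $|\xi|\le JP$ and $|y|\le1$, and fix a block. Let $s'$ and $s''$ be the even and odd knots minimizing $f_s$, and let $x',x''$ be their coordinates. These knots are adjacent, and

$$\xi=s'+(\tfrac12+h)(s''-s'),\qquad |h|\le\tfrac12+\tfrac1P.$$

Call $2s''-s'$ the *rival* of $s'$, and $2s'-s''$ the rival of $s''$. The remaining knots are *outer*.

An even knot $s$ has coordinate $x'+f_s-f_{s'}\ge x'$. For the rival of $s'$, (7) gives

$$f_s-f_{s'}=4P^2(\tfrac12-h)+O_\Gamma(1).\tag{8}$$

Odd knots are symmetric. By (5), an outer knot has coordinate $\gtrsim f_s$, and the reciprocals of the outer coordinates sum to $O(P^{-2})$.

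Each inner coordinate has the form

$$x_i=\bar x_i-\gamma_i'x'-\gamma_i''x'',\tag{9}$$

where $\bar x_i$ is its value at $u=f_{s'}$, $v=f_{s''}$. In a wall block we index the inner coordinates by the block's marks $k$ between $s'$ and $s''$, and then $\bar x_k=f_k$. In the load block, (7) and the logarithmic derivative of (1) give

$$\bar x_i=P^2\big(R_i(h)+O_\Gamma(1/n)\big),\qquad \sum_i\frac{h-\cos\vartheta_i}{R_i(h)}=o(1).\tag{10}$$

**Lemma 4.1.** *At a good state:*

*(a) Every rival coordinate is $\gtrsim MP$.*

*(b) In a wall block, every inactive coordinate is $\gtrsim M^2$. The inactive inner coordinates satisfy $x_k\asymp f_k$ and $(x'+x'')\sum1/f_k\lesssim1$, the sum being over those coordinates.*

*(c) The inner load coordinates satisfy $x_i=P^2(R_i(h)+O(M/P))$.*

*(d) In every block, $\sum_B(x_i/\hat x_i-1)^2\lesssim1$ and $E_B\lesssim\ln M$.*

**Proof.** We first locate the centers, using only $|y|\le1$. Summing (9) over the inner coordinates shows that $\rho=\hat x'+\hat x''\lesssim P^2$.

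Optimality in $u$ equates $\sum\gamma_i'/\hat x_i$ with the sum of the reciprocals of the even knot coordinates, which is $\asymp1/\hat x'$. The same holds for $v$. With $g_i=\bar x_i-\hat x_i$, and sums over inner coordinates, we get

$$\sum\frac{\gamma_i'}{\hat x_i}\asymp\frac1{\hat x'},\qquad\sum\frac{\gamma_i''}{\hat x_i}\asymp\frac1{\hat x''},\qquad\sum\frac{g_i}{\hat x_i}\lesssim1.\tag{11}$$

In a wall block $g_k\ge0$. Therefore

$$\hat x_k\asymp f_k,\qquad\hat x'\asymp\hat x''\asymp1/F,\qquad\text{where }F=\sum_k1/f_k.\tag{12}$$

In the load block, (10) gives

$$\sum\frac{\gamma_i'}{\bar x_i}=\frac{\frac12-h}{P^2}\sum\frac1{R_i}+O_\Gamma(1/n),$$

and similarly for $\gamma_i''$ with $-h$ in place of $h$. Both sums are thus at least $-O(1/(MP))$. Also $\hat x_i\lesssim P^2$ and $\sum g_i=m\rho/2$. By (11),

$$1\gtrsim\sum\frac{g_i}{\bar x_i}+\sum\frac{g_i^2}{\bar x_i\hat x_i},\qquad\text{and so}\qquad\frac{\rho^2}{(MP)^2}\lesssim1+\frac\rho{MP}.$$

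Hence $\rho\lesssim MP$ and $\hat x_i=\bar x_i+O(MP)$. Using (11) again,

$$\frac1{\hat x'}\lesssim\frac{|\frac12-h|}{M^2}+\frac1{MP},\tag{13}$$

and symmetrically for $\hat x''$.

Put $r_i=x_i/\hat x_i$. Optimality of the center gives $\sum_B(r_i-1)=0$, so

$$E_B=\sum_B(r_i-1-\ln r_i).$$

If $E_B\le2$, then all $r_i\asymp1$ and (d) holds. By (G3) this proves (c). It also proves (b) for a block without a near mark, since there $F\lesssim M^{-2}$; the rivals are at least $x'$ or $x''$.

For (a), use (8) if $\frac12-h\ge M/P$. Otherwise it suffices to show $x'\gtrsim MP$. In the load block this follows from (13). In a wall block all marks are then at distance at least $P/5$, so $F\lesssim1/(MP)$, and (G3) and (12) apply.

It remains to treat a block with a near mark $k$. Here $x',x''\lesssim f_k\le M^2/90$. For another mark $l$ of the block, (9) gives

$$f_l\ge x_l\ge f_l-5f_k\ge f_l/2.$$

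Also $\sum_{l\ne k}1/f_l\lesssim M^{-2}$. This proves (b).

Moreover $F\asymp1/f_k$, so (12) and (G2) give $M^{-4}\lesssim r_i\lesssim1$ on $T_k$. Outside $T_k$ we have $r_i\asymp1$, $|x_i-\hat x_i|\lesssim M^2$ and $\sum1/\hat x_i\lesssim M^{-2}$. This proves (d). ∎

Call $\pi\in W$ *private* to $B$ if it changes only the parameters $u,v$ of $B$. Then $\sum_B\pi_i/\hat x_i=0$, so (d) gives

$$\Big|\sum_B\frac{\pi_i}{x_i}\Big|=\Big|\sum_B\frac{\pi_i}{x_i}(1-r_i)\Big|\lesssim\|\pi\|.\tag{14}$$

### 4.2 Proof of Theorem 4

In a block with a near mark, the entries $z',z''$ at the knots $s',s''$ are prescribed, and have size at most $MZ$. In every other block take $z'=z''=0$. This determines $z$. We examine the inactive coordinates in four groups.

*Knots.* An even knot has $z_i=z'+f_s(\chi)-f_{s'}(\chi)$, and odd knots are similar. For a rival, $|z_i|\lesssim PZ$, so $|z_i|/x_i\lesssim Z/M$. For an outer knot, (5) gives $|z_i|/x_i\lesssim Z(1/|w|+1/N)$.

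The norm in each block is therefore $O(Z/M)$. There are $O(M)$ rivals and at most $N$ knot coordinates in all, so the total of $|z_i|/x_i$ is $O(Z)$.

*Inner wall coordinates.* Here $x_k\asymp f_k\asymp w^2$, $|w|>M/10$, and $z_k=f_k(\chi)+O(z',z'')$. Thus $|z_k|/x_k\lesssim Z/|w|$. Since the marks of a block are $M$ apart, the norm in each block is $O(Z/M)$. Furthermore,

$$\Big|\frac{z_k}{x_k}-\frac{f_k(\chi)}{f_k}\Big|\lesssim\frac{MZ}{w^2}+\frac ZM\cdot\frac{x'+x''}{f_k}.$$

By Lemma 4.1(b), the right side sums to $O(Z/M)$ in each block, and to $O(Z)$ in all.

By (7), $f_k(\chi)/f_k=-2\chi_1/w+O(Z/w^2)$. The marks occurring in all the blocks together are distinct and lie within $P$ of $\xi$. They include every integer with $M/10<|w|\le P/5$. The terms $1/w$ in that range cancel in pairs up to $O(1/w^2)$, and the others total $O(1)$. So this group contributes $O(Z)$.

*Inner load coordinates.* By (7),

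$$z_i=\pm2P\chi_1(h-\cos\vartheta_i)+O(Z),$$

with the same sign for all $i$. The norm is $O(\sqrt m\,Z/P)=O(Z/M)$. By (10) and Lemma 4.1(c),

$$\sum z_i/x_i=o(Z)+O(mMZ/P^2)=O(Z).$$

*Copies of $a$ and $c$.* Here $z_i/x_i=\chi_1/N$ for $a$ and $-\chi_1/N$ for $c$. The norm is $o(Z)$, and the sum is $(n_a-1)\chi_1/N$.

Adding the squared norms of the $2M+1$ blocks gives $\|z\|_{T^c}\lesssim Z/\sqrt M=Z/\Gamma$. ∎

### 4.3 Proof of Theorem 3

**(a)** Let $\delta=\max|\Delta_i|/x_i$. By (3), $|f_k(\Delta)|\le\delta f_k$. Applying this to $k_1$ and $k_2$ gives $|\zeta|\lesssim\delta+|\theta|$. The copies of $a$ give

$$|\theta+\zeta_1/N|\le\min\big(\delta,\,2\|\Delta\|/\sqrt n\big).$$

Therefore $|\zeta|\lesssim\delta\lesssim\min(1,\|\Delta\|)$ and $|\theta|\lesssim\|\Delta\|/\sqrt n$.

Put $\Delta'=\Delta-\theta x$. Its hub part is $\zeta$, and $\|\Delta'\|\lesssim\|\Delta\|$. Let $z$ be the extension of the standard choice for $\zeta$, which has size $O(|\zeta|)$. On $T_k$,

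$$|z_i|/x_i\lesssim|f_k(\zeta)|/f_k\lesssim\|\Delta'\|_{T_k}.$$

Hence $\|z\|\lesssim\|\Delta\|$.

The vector $\Delta'-z$ is a sum of private vectors. There are $O(\Gamma^2)$ blocks and $O(\Gamma^2)$ active coordinates. By (14), Theorem 4 and the Cauchy–Schwarz inequality,

$$n|\theta|=\Big|\sum\Delta_i'/x_i\Big|\lesssim\Gamma\|\Delta\|.$$

Taking $z=\Delta$ in (2) now gives

$$\|\Delta\|^2=\eta c\,(\zeta_1/N-\theta)\lesssim\Gamma\|\Delta\|\,\eta c/n.$$

Taking $z=x$ gives $|n\lambda-\eta c|\le\sqrt{2n}\,\|\Delta\|$. Together these imply

$$\eta c=(1+o(1))\,n\lambda.\tag{15}$$

So $\lambda>0$ and $\|\Delta\|\lesssim\Gamma\lambda$. The bounds on $\zeta$ and $\theta$ follow, and the formulas for $\xi^+$ and $b^+$ follow from the definitions.

Finally, take $z$ in (2) to be the optimal solution, for which $z\ge0$ and $c(z)=0$. Since $\Delta_i/d_i^2\le0.6/x_i$, we get $\lambda\le0.6$.

**(b)** Insert the extension from Theorem 4 into (2):

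$$\sum_T\phi_iz_i=\frac{\eta c\,\chi_1}N+\lambda\sum_{i\notin T}\frac{z_i}{x_i}-\langle\Delta,z\rangle_{T^c}.$$

The last term is $O(\Gamma\lambda\cdot Z/\Gamma)$. Apply (15) and Theorem 4 to the other two.

**(c)** Now $f_k\gtrsim1$ for all marks, by (4). Put $D_k=\sum_{T_k}\omega_{ki}^2d_i^2\asymp f_k^2$. Apply (b) with $z_i=f_k(\chi)\,\omega_{ki}d_i^2/D_k$ on $T_k$. Use $f_k(\Delta)=f_k(\zeta)+\theta f_k$ and $\sum_{k\text{ near}}|f_k(\chi)|/f_k\lesssim|\chi|\ln M$. The result is

$$\sum_{k\text{ near}}\frac{f_k(\chi)f_k(\zeta)}{D_k}=G\lambda\chi_1+O(\lambda|\chi|\ln M)\quad\text{for all }\chi.$$

The left side is a symmetric form in two variables. Its eigenvalues are $\lesssim1$ by (7), and $\gtrsim1$ because of the terms $k_1,k_2$. Inverting it gives $\zeta_1\gtrsim\Gamma\lambda$, since $\Gamma$ is much larger than $\ln M$. ∎

For the largest member $j$ of a near triple $T_l$, part (a) also gives

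$$|\phi_j|\lesssim\Gamma\lambda/f_l.\tag{16}$$

### 4.4 Proof of Theorem 2

Call a block *idle* if it is the load block or has no mark within $M/20$ of $\xi$.

**Lemma 4.2.** *In a step from a good state, an idle block satisfies $E_B^+\le E_B-\lambda/70$ if $E_B\ge1$, and $E_B^+\le2$ otherwise.*

**Proof.** Let $\nu$ be the private vector with $\langle\nu,\pi\rangle=\sum\pi_i/x_i$ for all private $\pi$. By (2), on $B$ we have $\Delta=\tau+\lambda\nu$, with $\tau$ orthogonal to the private vectors. So $\tau$ is the shortest vector on $B$ having the hub part of $\Delta$.

Compare $\tau$ with $\theta x+z$, where $z$ extends the standard choice for $\zeta$. If $B$ has a near mark, then that mark has $|w|>M/20$, and its triple contributes $O(|\zeta|/M)$ to the norm. Theorem 4 therefore gives

$$\|\tau\|\lesssim|\theta|\sqrt n+|\zeta|/M\lesssim\lambda/\Gamma.$$

The vector $\hat x^+-\hat x-\Delta$ is private. By concavity,

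$$\sum_B\ln(\hat x_i^+/\hat x_i)\le\sum_B\Delta_i/\hat x_i.$$

Also $t-\ln(1+t)\le t^2/1.4$ for $|t|\le0.3$, and $d_i^2\le2x_i^2$. Using Lemma 4.1(d) and $\lambda\le0.6$,

$$\begin{aligned}E_B^+-E_B&\le\sum_B\Delta_i\Big(\frac1{\hat x_i}-\frac1{x_i}\Big)+\tfrac{10}7\|\Delta\|_B^2\\&\le-\lambda\|\nu\|^2+O(\|\tau\|)+\tfrac{10}7\big(\|\tau\|^2+\lambda^2\|\nu\|^2\big)\\&\le-\tfrac17\lambda\|\nu\|^2+O(\lambda/\Gamma).\end{aligned}$$

It remains to show that $\|\nu\|\le\frac13$ implies $E_B<1$. Put $p_i=\hat x_i/x_i-1$, with Euclidean norm $|p|$. Since $\sum(r_i-1)=0$,

$$\frac{|p|^2}{1+|p|}\le\sum\frac{p_i^2}{1+p_i}=\sum p_i\le\sqrt2\,\|\nu\|\,|p|.$$

If $\|\nu\|\le\frac13$, this forces $|p|<1$. Then $E_B\le\sum p_i<1$. ∎

Initially $\xi=0$ and $f_0=10^{-4}+o(1)$, so $\Psi>4000$. By (12) and (13), all coordinates at the centers are $\gtrsim1$. The rounding is therefore harmless: (G2) holds, and $E_B\le1$ in every block.

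Suppose the states up to time $t$ are good. We verify the three conditions at time $t+1$.

**Condition (G2).** Only a coordinate with $x_i<2/M^2$ could violate it. By Lemma 4.1(b), such an $i$ belongs to a near triple $T_k$. We apply Theorem 3(b) with $z_i=1$, in one of two ways.

- If $k\in\{k_1,k_2\}$, take $z=0$ on the rest of $T_{k_1}\cup T_{k_2}$. This determines $\chi$, with $|\chi|\lesssim1$. Make the standard choice on all other triples.
- Otherwise $f_k\ge\frac12$, so $i$ is not the largest member of $T_k$. Take $\chi=0$ and cancel $z_i$ on the largest member.

In both cases (16) gives $|\phi_i|\lesssim\Gamma\lambda\ln M$, which is much smaller than $\lambda/x_i$. Thus $\Delta_i/x_i\ge\lambda/4$. Since $b^+=1+o(\lambda)$, the ratio $x_i/b$ increases.

**Condition (G3).** For a block that was idle at all times up to $t$, use Lemma 4.2.

Otherwise, consider a wall block with no near mark at time $t+1$. Let $t'\le t$ be the last time at which it was not idle. Steps change $\xi$ by $O(1)$, so the block still has a near mark at time $t'+1$. Hence $t'+1\le t$, and $E_B\lesssim\ln M$ at that time.

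Between times $t'+1$ and $t+1$, the position moves by at least $M/20-O(1)$. By Theorem 3(a), the values of $\lambda$ in these steps total $\gtrsim M/\Gamma=\Gamma$. This is much larger than $\ln M$, so Lemma 4.2 brings $E_B$ below 2 and keeps it there.

**Condition (G1).** The definition of $\ell_i$ gives

$$\ell_i^+=\ell_i-\phi_i-\frac\lambda{x_i}+j_i,\qquad j_i=\begin{cases}(x_i^+/d_i-1)^2/x_i^+&\text{if $i$ is reset,}\\0&\text{otherwise.}\end{cases}\tag{17}$$

Suppose $\Psi<1000$ at time $t+1$. One step multiplies each $\ell_i$ by at least $0.8/1.3$, so it at most halves $\Psi$. Hence there is a time $t_0\le t$ at which $\Psi\ge2000$ and from which $\Psi\le4000$ through time $t+1$.

In this period $\xi$ increases, by Theorem 3(c). Divide the period into *windows*, closing each as soon as $\xi$ has advanced by at least 2. The last window may be incomplete. In each window $\xi$ advances by $O(1)$, so

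$$\sum\lambda\lesssim1/\Gamma.\tag{18}$$

Fix a window, and scale so that $b=1$ at its start. Then $b=1+o(1)$ throughout. Let $K$ be the set of marks within $M/20$ of the starting position. They stay near throughout the window. For $k\in K$, let $i(k)$ attain the minimum in (4) at the **end** of the window. Put

$$S=\sum_{k\in K}\ell_{i(k)}/\omega_{k,i(k)}.$$

At the start, $S\ge\Psi-O(1/M)$. At the end, $S\le\Psi+o(1)$.

At each step apply Theorem 3(b) with $\chi=Y$. Support $z$ on $i(k)$ for $k\in K$, and make the standard choice for the other near marks. By (16), those other marks contribute $O(\Gamma\lambda/M)$. Therefore

$$\sum_{k\in K}\phi_{i(k)}/\omega_{k,i(k)}=O(\lambda).$$

Since $1/x_i\le\frac54\ell_i$, equation (17) yields

$$S^+\ge\big(1-\tfrac54\lambda\big)S-O(\lambda)+\sum_{k\in K}j_{i(k)}.$$

Let $U$ be the total of these jumps over the window. Iterating, and using (18) and $S_{\rm end}\le4001$, we obtain

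$$\Psi_{\rm end}\ge\Psi_{\rm start}+U-O(1/\Gamma).\tag{19}$$

Suppose the window is complete. Let $k$ be the mark given by (6) at its start, and let $i=i(k)$. At the start, $x_i\le5f_k<1/30$. At the end, $|k-\xi|\ge1$, so $f_k\ge b/2$. The choice of $i$ and (4) then give $x_i\ge1/8$.

Consider the steps of the window up to the first one that brings $x_i$ to at least $1/8$. In these steps $x_i$ more than triples and stays below 1.

- In a lazy run, one of them must reset $i$. This gives $j_i\ge(1-1/\sqrt2)^2$.
- In an exact run, $\alpha_0\le\|\Delta\|\lesssim\Gamma\lambda$, so by (18) the window has $O(1/\alpha_0)$ steps. One of the steps considered has $\Delta_i/x_i\gtrsim\alpha_0$. This gives $j_i\gtrsim\alpha_0^2$.

Thus $U\gtrsim\alpha_0^2$ in either case. As $\Gamma$ is large in terms of $\alpha_0$, (19) shows that $\Psi$ does not decrease across a complete window. It decreases by at most 1 across the last window. So $\Psi\ge1999$ at time $t+1$, a contradiction. ∎

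### 4.5 Proof of Theorem 1

Consider a good state, scaled so that $b=1$. Since $|\xi|\le Nq/10$, we have $c\gtrsim e^{-q/10}$, and every coordinate is $O(N^2e^{q/5})$. All initial coordinates are $\gtrsim1$. Hence

$$\operatorname{gap}(x)\ge n^{-3}e^{-0.3q}>2^{-q},$$

where we used $q\ge6\log_2n$. By Theorem 2, the run cannot reach its target until $|\xi|>JP$.

Before that happens, $\xi$ passes $J$ consecutive knots of the load block. For each of them, take the last state before it is first passed. This state is good and lies within $O(1)$ of the knot. So $h=-\frac12+o(1)$ at an even knot and $h=\frac12+o(1)$ at an odd one.

Let $t$ and $t'$ be the times chosen for an even knot and an adjacent odd knot. Put $\rho=b^t/b^{t'}$, and let $I_\pm$ be the set of inner load coordinates with $\pm\cos\vartheta_i\ge\frac12$. By Lemma 4.1(c),

$$x_i^t/x_i^{t'}\ge2.2\,\rho\quad(i\in I_+),\qquad x_i^t/x_i^{t'}\le\rho/2.2\quad(i\in I_-).$$

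Let $V_\pm$ be the space of vectors $p$ for which $A^Tp$ is supported in $I_\pm$. The inner load coordinates depend on only three parameters, so

$$\dim V_\pm\ge|I_\pm|-3\ge m/3-4.$$

For a nonzero $p$, consider the ratio

$$\frac{p^TA\operatorname{diag}(x^t)^2A^Tp}{p^TA\operatorname{diag}(x^{t'})^2A^Tp}.$$

It is at least $2.2^2\rho^2$ on $V_+$ and at most $\rho^2/2.2^2$ on $V_-$.

Suppose $\operatorname{rank}(H_t-H_{t'})<m/3-4$. Then each of $V_+$ and $V_-$ contains a nonzero $p$ with $H_tp=H_{t'}p$. For such $p$ the ratio lies within a factor 4 of $\kappa_{t'}/\kappa_t$. This would give $2.2^4\le16$, which is false.

Each of the $J-1$ disjoint periods between the chosen times therefore costs at least $m/3-4$. The total cost is at least

$$(J-1)(m/3-4)\gtrsim n^{3/2}q/\Gamma^3.\qquad∎$$

## 5. Extensions and Limits

### 5.1 Other Tolerances

The reset interval $[\frac12,2]$ may be replaced by $[1/\rho,\rho]$ for any fixed $\rho\in(1,2]$. The jump in a lazy run is then at least $(1-\rho^{-1/2})^2$, and $\Gamma$ is chosen in terms of $\rho$. The rest of the proof is unchanged.

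### 5.2 What Remains Open

The restriction $q\le\sqrt n$ comes from the number of knot coordinates, and we do not determine the worst case for larger $q$. We also do not treat steps that change a coordinate by more than 30%, as an unrestricted line search may do. Theorem 1 concerns Karmarkar's search directions. It is not a lower bound for methods, such as [3, 4], that correct their distance from the central path.
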